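# One Bit per Step Attains the Optimal Delay of Distributed Sequential Detection on Arbitrarily Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors on a graph observe data over time, exchange messages with their neighbors, and must each decide between two hypotheses. In a large network a sensor may be ready to decide long before it can hear from most other sensors. Even with unlimited messages, sensor $i$ essentially has to wait until the first time $\tau_i$ at which the observations able to reach it carry Kullback–Leibler information $\log(1/\epsilon)$, where $\epsilon$ is the error probability. We show that one broadcast bit per sensor per step attains this limit at all sensors simultaneously. For every $\eta>0$ and $k\ge1$, the expected stopping time of sensor $i$ is at most $(1+\eta)\tau_i+C\log^{(k)}(1/\epsilon)$. Here $\log^{(k)}$ is the $k$-fold iterated logarithm, and $C$ does not depend on the size or shape of the network. The sensors may be heterogeneous and non-Gaussian. On graphs of bounded degree the additive term is a constant. On general graphs we prove that it cannot be a constant, for any fixed message length.

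**Keywords:** distributed sequential detection, large networks, one-bit communication, asymptotic optimality, CISPRT.

## I. Introduction

In distributed sequential detection, $N$ sensors test a common hypothesis without a fusion center. Each sensor talks only to its neighbors and reaches its own decision. The basic question is how much delay is caused by the network and by the limited size of the messages.

When a fusion center exists, the theory is well developed. Wald's sequential probability ratio test (SPRT) is optimal if the center sees all observations [1], [2]. Quantized messages are studied in [3]–[5]. In particular, Mei [4] showed that a small message alphabet suffices for first-order optimality when $N$ is fixed.

Without a fusion center, Sahu and Kar [6] proposed the consensus-innovation SPRT (CISPRT), which averages log-likelihood ratios between neighbors. Liu and Mei [7] sharpened its analysis. With their thresholds, its expected sample size is asymptotically $Nr^2+1$ times the centralized one, where $r$ is a spectral parameter of the network. Li and Wang [8] showed that both the flooding of raw samples and a consensus test come within an additive constant of the centralized SPRT, with a constant that depends on the network. Mitra et al. [9] obtained exponentially fast learning with one bit per hypothesis, at a rate governed by individual sensors. Carpentiero et al. [10] computed the loss in error probability that propagation delays impose on every strategy.

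The optimality results in these works keep the network fixed while time grows, so every sensor eventually hears from all others. Liu and Mei pointed to the regime $N\to\infty$ as one that needs new techniques. In this regime the decision time can be far below the diameter. Each sensor then has its own set of usable observations, and these sets overlap. Flooding serves all sensors, but its messages can grow with the network. Averaging uses short messages, but it can be exponentially slower (Section IV).

This article asks whether one scheme with short messages can be as fast as flooding at every sensor of every network. We prove two results.

1. One bit per step suffices, up to a factor $1+\eta$ and an additive term that grows more slowly than any iterated logarithm (Theorem 1 and Corollary 1). To our knowledge, this is the first optimality result for distributed sequential detection with bounded messages that is uniform over networks.
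2. The additive term cannot be bounded, whatever fixed number of bits is allowed (Theorem 2).

Our scheme starts from the unanimity rule of [4]: accept a hypothesis when no local test objects to it. In a large network some test will object by chance. We therefore let objections travel freely only through sparse regions. Dense regions count them, and replace many weak objections by one far more reliable objection. Related thresholding appears in the fusion trees of [11], and limits of finite alphabets on trees appear in [12]. Those networks have a single decision maker and no overlapping routes. Our flooding lemma adapts the pipelining idea of [13] to one-bit messages at full speed; see [14] for related bit-level pipelining. Treating rare errors scale by scale is in the spirit of [15].

Section II states the problem and the lower bound. Section III presents the main results, and Section IV gives examples. Theorems 1 and 2 are proved in Sections V and VI. Section VII concludes.

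## II. Preliminaries and Background

### A. Distributed Sequential Detection Problems

The sensors are the vertices of a finite undirected graph $G$ with distance $d(\cdot,\cdot)$ and degrees at most $\Delta\ge1$. Write $B_i(r)=\{j:d(i,j)\le r\}$. As in [6], [7], the graph is known when the procedure is designed.

Under $H_\theta$, $\theta\in\{0,1\}$, sensor $j$ observes $y_j(1),y_j(2),\dots$ with density $f_{j,\theta}$. All observations are independent. Put
$$Z_j^\theta(t)=\log\frac{f_{j,\theta}(y_j(t))}{f_{j,1-\theta}(y_j(t))},\qquad m_j^\theta=\mathbb E_\theta Z_j^\theta(t).$$

**Assumption 1.** *For some $\kappa\ge1$ and all $j,\theta$, we have $1/\kappa\le m_j^\theta\le\kappa$ and $\mathrm{Var}_\theta Z_j^\theta(t)\le\kappa$.*

The *Gaussian model* of [6], [7] is $N(-\mu,\sigma^2)$ against $N(\mu,\sigma^2)$. In it, every $m_j^\theta$ equals $m=2\mu^2/\sigma^2$.

In each step a sensor observes, sends messages, receives its neighbors' messages, and may then decide. As in [8], it keeps observing and transmitting after it has decided. Sensor $i$ decides $\delta_i\in\{0,1\}$ at time $T_i$, subject to
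$$\mathbb P_0(\delta_i=1)\le\alpha_i,\qquad \mathbb P_1(\delta_i=0)\le\beta_i. \tag{1}$$

In a *one-bit procedure*, each sensor broadcasts one bit per step, the same to all its neighbors. Receivers know which neighbor sent which bit, and silence is not available as a third symbol. In a *$b$-bit procedure*, each sensor may send a different $b$-bit message to each neighbor, and shared randomness is allowed. Our upper bounds use the first model, and Theorem 2 holds in the second.

### B. The Limit with Unrestricted Messages

The observations that can influence sensor $i$ by time $t$ have total Kullback–Leibler information
$$I_i^\theta(t)=\sum_{s=1}^t\ \sum_{j\in B_i(s)}m_j^\theta .$$
Note that $I_i^\theta(t)/t$ is nondecreasing. With $L_i^1=\log(1/\alpha_i)$ and $L_i^0=\log(1/\beta_i)$, define
$$\tau_i^\theta=\min\{t\ge1: I_i^\theta(t)\ge L_i^\theta\}. \tag{2}$$
The same set of observations underlies [8] and [10]. The following bound is a standard change of measure.

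**Proposition 1.** *For $\eta\in(0,1)$ there is $C=C(\kappa,\eta)$ such that, if $\alpha_i,\beta_i\le1/C$, every procedure satisfying (1), with messages of any size, has $\mathbb E_\theta T_i\ge(1-\eta)(\tau_i^\theta-1)$.*

*Proof:* Take $\theta=1$, $L=L_i^1$ and $t=\lfloor(1-\eta/2)(\tau_i^1-1)\rfloor$. Let $S$ be the log-likelihood ratio of the observations that can reach $i$ by time $t$. Under $H_1$ it has mean at most $(1-\eta/2)L$ and variance at most $\kappa^2L$. Hence
$$\mathbb P_1(T_i\le t)\le\beta_i+\mathbb P_1\big(S>(1-\eta/4)L\big)+e^{(1-\eta/4)L}\alpha_i\le\beta_i+\frac{16\kappa^2}{\eta^2L}+e^{-\eta L/4}.$$
This is at most $\eta/2$ when $C$ is large. □

### C. Standard Inequalities

We use Hoeffding's and Pinsker's inequalities and three further facts.

First, suppose $X$ is a function of independent variables, and changing the $x$-th variable changes $X$ by at most $c_x$. Then $\mathbb P(X\ge\mathbb EX+a)\le\exp(-2a^2/\sum c_x^2)$ (McDiarmid [16]).

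Second, for any laws $P,Q$ and event $\mathcal A$,
$$\mathrm{KL}(P\|Q)\ge P(\mathcal A)\log\frac1{Q(\mathcal A)}-\log2. \tag{3}$$

Third, in the Gaussian model, let $P,Q$ be product laws that assign different hypotheses to at most $\nu$ observations. A direct calculation and the Cauchy–Schwarz inequality give
$$\mathbb E_P\,\frac{dP}{dQ}\le e^{2m\nu},\qquad P(\mathcal A)\le e^{m\nu}Q(\mathcal A)^{1/2}. \tag{4}$$
By Jensen's inequality, the first bound also holds for the laws of any statistic.

Finally, set $\log^{(0)}x=x$ and $\log^{(k)}x=\max\{1,\log(\log^{(k-1)}x)\}$. Let $\log^*x$ be the least $k$ with $\log^{(k)}x\le1$.

## III. Optimality of One-Bit Procedures

Our main theorem says that one bit per step attains the bound of Proposition 1.

**Theorem 1.** *For $\eta\in(0,1)$ and $k\ge1$ there is $C=C(\kappa,\eta,k)$ with the following property. For every graph, every model satisfying Assumption 1, and all $\alpha_i,\beta_i\le1/C$, some deterministic one-bit procedure satisfies (1) and*
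$$\mathbb E_\theta T_i\le(1+\eta)\,\tau_i^\theta+C\log^{(k)}\Delta\qquad\text{for all } i \text{ and } \theta. \tag{5}$$
*Its messages do not depend on the $\alpha_i$ or the $\beta_i$.*

The proof is in Section V. With a common error level, the dependence on $\Delta$ can be removed as well.

**Corollary 1.** *For a suitable $C=C(\kappa,\eta,k)$, if $\alpha_i=\beta_i=\epsilon\le1/C$, then on every graph some deterministic one-bit procedure satisfies (1) and*
$$\mathbb E_\theta T_i\le(1+\eta)\,\tau_i^\theta+C\log^{(k)}(1/\epsilon)\qquad\text{for all } i \text{ and } \theta. \tag{6}$$

*Proof of Corollary 1:* Let $v_j=\mathbb E_1(1-e^{-Z_j^1})_+$ be the total variation distance between $f_{j,0}$ and $f_{j,1}$. Splitting $\mathbb E_1(Z_j^1)_+$ at the value 1 gives
$$1/\kappa\le2v_j+\sqrt{2(\kappa+\kappa^2)v_j}.$$
So $v_j$ is bounded below in terms of $\kappa$.

In step 1, each sensor $j$ broadcasts whether $Z_j^1(1)>0$. By Hoeffding's inequality, a sensor of degree at least $C'(\kappa)\log(1/\epsilon)$ can then decide with both error probabilities at most $\epsilon/2$. Let $Y$ be the set of these sensors, and let $d_i=d(i,Y)\le\infty$. Forward the decisions along a shortest-path forest rooted at $Y$. Sensor $i$ has a decision at step $d_i+1$ and broadcasts it at step $d_i+2$.

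From step 2 on, also run the procedure of Theorem 1 on $G-Y$ with error level $\epsilon/2$. The forwarded decisions overwrite some of its bits. However, $d_i$ changes by at most one along an edge. Induction on time therefore shows that nothing received by $i$ up to step $d_i$ is affected. Sensor $i$ uses this procedure if it stops by step $d_i$, and otherwise adopts the forwarded decision. Then (1) holds.

If $\tau_i^\theta\ge d_i$, then $T_i\le\tau_i^\theta+1$. Otherwise, deleting $Y$ does not change $I_i^\theta(\tau_i^\theta)$. The time (2) for $G-Y$ at level $\epsilon/2$ is then at most $(1+\log2/\log(1/\epsilon))\tau_i^\theta+1$. The degrees in $G-Y$ are at most $1/\epsilon$, so (5) with $\eta/2$ gives (6). □

Letting $\eta$ decrease slowly and using Proposition 1 gives the asymptotic form.

**Corollary 2.** *Fix $\kappa$ and $k$, and take any sequence of networks with $\alpha_i=\beta_i=\epsilon\to0$. There are one-bit procedures satisfying (1) such that, along every sequence of sensors with $\tau_i^\theta/\log^{(k)}\min\{\Delta,1/\epsilon\}\to\infty$,*
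$$\mathbb E_\theta T_i\ \sim\ \tau_i^\theta\ \sim\ \inf\mathbb E_\theta T_i' .$$
*The infimum is over all procedures satisfying (1), with messages of any size.*

One might expect the iterated logarithm to be an artifact of the proof. The next theorem, proved in Section VI, shows that some unbounded term is necessary.

**Theorem 2.** *Consider the Gaussian model with any fixed $m>0$. For all integers $b\ge1$ and $\ell\ge8$, there are a connected graph and an $\epsilon\le e^{-\ell}$ such that every $b$-bit procedure satisfying (1) with $\alpha_i=\beta_i=\epsilon$ has a sensor $i$ with*
$$\tau_i^1=3\ell+3\qquad\text{and}\qquad\mathbb E_1T_i\ge\tfrac32\,\tau_i^1 .$$
*Both $\log^*N$ and $\log^*(1/\epsilon)$ are at most $2^{C(m)b\ell}$.*

*Remark:* For $\eta<1/2$ and any fixed message length, the additive terms in (5) and (6) therefore cannot be replaced by $o(\log\log^*\Delta)$ or $o(\log\log^*(1/\epsilon))$. Likewise, the hypothesis of Corollary 2 cannot be weakened to $\tau_i^\theta\to\infty$.

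## IV. Examples

Consider the Gaussian model with fixed $m$, a common error level $\epsilon$, and $L=\log(1/\epsilon)\to\infty$. By Corollary 2, the following delays are optimal to first order and are attained with one bit per step.

| Network | Optimal delay at each sensor |
|---|---|
| Fixed connected graph | $L/(Nm)$ |
| $d$-dimensional torus, side longer than $2\tau_i$ | $\big((d+1)!\,L/(2^dm)\big)^{1/(d+1)}$ |
| $\Delta$-regular graph, $\Delta\ge3$ fixed, girth above $2\tau_i$ | $\log L/\log(\Delta-1)$ |

For comparison, the CISPRT needs time of order at least $\sqrt L$ on every graph of bounded degree, for any weights and thresholds. Indeed, its statistic at time 1 is Gaussian with mean $\pm m$ and variance at least $2m/(\Delta+1)$. So (1) forces both thresholds to exceed $\gamma=c\sqrt L$ in absolute value, for some $c=c(m,\Delta)>0$. At time $t$ the statistic has mean $\pm mt$ and variance at most $2mt$. The probability of stopping by time $\gamma/(2m)$ is therefore at most $(\gamma/m)e^{-\gamma/8}\to0$. In the third example, the CISPRT is thus exponentially slower than the one-bit procedure.

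## V. Proof of Theorem 1

The scheme consists of *runs* of geometrically growing length, each of which tries to certify one hypothesis. Within a run, failed local tests raise alarms, and a sensor accepts the hypothesis if no alarm reaches it. We show that alarms rarely reach a sensor when the hypothesis is true. We also show that, if none does, almost all relevant local tests have passed.

We may assume $\eta\le1/10$, and it suffices to prove (5) with $1+O(\eta)$ in place of $1+\eta$. In this section, constants depend only on $\kappa,\eta,k$. The symbol $\Gamma$ denotes a constant that may change from line to line.

### A. Two Communication Lemmas

**Lemma 1 (flooding).** *For every $K$ there is $Q$ such that the following holds for every $\ell$ and every graph. Suppose each sensor initially holds a subset of $K$ labels. After $\ell+Q$ one-bit steps, each sensor can hold every label initially held within distance $\ell$, and only labels initially held within distance $\ell+Q$.*

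*Proof:* A *word* is a 1 followed by a fixed-length binary code of a label. Let $w$ be its length. An idle sensor sends 0. A sensor that is not in the middle of a word acts as follows.

- (a) If it holds a label that it has not sent, it starts sending one such label.
- (b) Otherwise, if some neighbor has started more words than it has, it copies that neighbor's current word with a lag of one step.

Let $S_v(t)$ be the set of labels in the words that $v$ has started by step $t$. We show by induction on time that no sensor repeats a label, and that
$$|S_v(t+1)|\ge|S_u(t)|\quad\text{for all neighbors } u,v. \tag{7}$$

Suppose $u$ starts its $c$-th word at step $t$. If $c>1$, sensor $v$ started its $(c-1)$-th word at most one step after $u$ did, so it has finished that word by step $t$. It therefore starts its $c$-th word by step $t+1$. This gives (7).

Now suppose $v$ starts its $c$-th word by rule (b), copying $u$. By (7), $u$ started its own $c$-th word in the preceding step, so the copy is possible. Sensor $v$ has received the first $c-1$ labels of $u$ and has no unsent label. These are therefore exactly the $c-1$ labels that $v$ has sent, and the copied label is new. This completes the induction.

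Put $Q_1=(K+2)w$. Each sensor sends at most $K$ words. By rule (a), $S_v(Q_1)$ contains the initial labels of $v$, and $S_v(t+Q_1)\supseteq S_u(t)$ for neighbors $u,v$. Together with (7), this gives
$$S_v(t+1)\supseteq S_u(t)\qquad\text{or}\qquad S_v(t+Q_1)\supsetneq S_u(t).$$
Along a path, the second alternative is needed at most $K$ times. So $Q=(K+2)Q_1$ suffices. Finally, a label moves at most one hop per step. □

**Lemma 2 (counting).** *Let a rooted tree have $M$ vertices and depth at most $d$, and let $U>4$. Suppose $x$ vertices are marked. In $6d+4$ one-bit steps, all vertices can learn a common answer that is "high" if $x\ge M/U$ and "low" if $x\le M/U^2$.*

*Proof:* Put $R=4(d+1)$ and $a=U^{2/R}$. Let $M_v$ be the size of the subtree at $v$, and let $\chi_v\in\{0,1\}$ indicate whether $v$ is marked. For $t=0,\dots,R$, define
$$z_v(t)=\Big\lceil\log_a\Big(\frac1{M_v}\Big[a^{t\chi_v}+\sum_{u\text{ child of }v}M_u\,a^{z_u(t)}\Big]\Big)\Big\rceil .$$
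By induction from the leaves, $z_v(0)=0$ and $z_v(t)-z_v(t-1)\in\{0,1\}$. A vertex at depth $r$ can therefore send this increment at step $d-r+t$, one step after its children send theirs.

Each ceiling costs a factor at most $a$, and $a^{d+1}=\sqrt U$. At the root, $a^{z(R)}$ thus lies between $\phi$ and $\sqrt U\phi$, where $\phi=1+(U^2-1)x/M$. It is at least $U$ if $x\ge M/U$, and at most $2\sqrt U<U$ if $x\le M/U^2$. The root sends the answer down in $d$ further steps. □

### B. Construction of a Run

Choose the following constants in order.

- Let $g$ be an integer with $\eta(1+\eta)^g\ge2$, and let $n=k+2$.
- Take $Q$ from Lemma 1 with $K=2g(n+1)$, and let $\ell=\lceil(Q+2g)/\eta\rceil$.
- Let $F=(1000n\ell)^2$, $A=\lceil(2n+2)/\eta\rceil$ and $J=AF$.

Time is divided into *slots* of $\ell+Q+2g\le(1+\eta)\ell$ steps. At most $2g$ runs will be active at once, and each has $n+1$ labels of its own. A slot consists of one execution of Lemma 1, followed by one private broadcast step for each run.

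A run has a hypothesis $\theta$ and an integer size $q$. It consists of $A$ *epochs*. An epoch has $F$ *phases*, and a phase has $q$ slots. The phases are numbered $p=1,\dots,J$. Put
$$\rho=2q\ell,\quad h=Fq\ell,\quad D_0=q^{1/(2\cdot40^J)},\quad D_{s+1}=\exp(D_s^{1/3}),\quad D_{s,p}=D_s^{40^p}.$$
A label relayed throughout a phase reaches every sensor within distance $\rho/2$, and none beyond distance $\rho$.

We use only sizes $q\ge q_0:=\lceil\max\{q_*,\log^{(k)}\Delta\}\rceil$. The constant $q_*$ is chosen large enough for all estimates below. In particular,
$$(\Delta+1)^{20\rho}\le D_n. \tag{8}$$
To see this, let $e_0=q$ and $e_{j+1}=\exp(e_j)$, so that $\Delta\le e_k$. For large $q$, induction gives $D_{j+1}^{1/3}\ge e_j^2$. Hence $D_n\ge\exp(e_k^2)\ge(e_k+1)^{40\ell q}$.

A *state* is a triple $(v,s,p)$ consisting of a sensor, a *level* $s\in\{0,\dots,n\}$ and a phase. It is *crowded* if $|B_v(2\rho)|>D_{s,p}$. By (8), no state of level $n$ is crowded.

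**Lemma 3 (cells).** *Fix a level $s<n$ and an epoch. There are $2\sqrt F$ families of rooted subtrees of $G$, called cells, with the following properties. Each cell has depth at most $20\rho$. The cells within a family are vertex-disjoint. Each crowded state $(v,s,p)$ of the epoch is assigned to a cell that contains $v$ and has more than $D_{s,p}$ vertices.*

*Proof:* Let $V_p=\{v:(v,s,p)\text{ is crowded}\}$. These sets decrease with $p$. Choose a maximal $Y_p\subseteq V_p$ whose pairwise distances exceed $4\rho$. Every point of $V_p$ is then within $4\rho$ of $Y_p$.

For $r\ge4\rho$, attach each vertex within distance $r$ of $Y_p$ to its nearest point of $Y_p$, breaking ties by a fixed order. This gives a family $\mathcal T_p(r)$ of disjoint shortest-path trees. Each tree contains the ball of radius $2\rho$ around its root, so it has more than $D_{s,p}$ vertices.

Split the epoch into $\sqrt F$ bands of $\sqrt F$ consecutive phases. For a band with last phase $\bar p$, use the family $\mathcal T_{\bar p}(20\rho)$ for all crowded states of the band whose sensors it covers. This accounts for $\sqrt F$ families.

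Assign each remaining crowded state $(v,s,p)$ to its tree in $\mathcal T_p(4\rho)$. That tree lies in $B_v(8\rho)$. Also, $v$ is at distance more than $16\rho$ from $V_{\bar p}$, and $V_{\bar p}$ contains the sensors of all crowded states of later bands. So trees of this second kind that come from different bands are disjoint. Grouping them by the position of $p$ within its band gives $\sqrt F$ more families. □

Fix such cells for every level $s<n$ and epoch $e\le A-2$, and discard cells to which no state is assigned. Each sensor lies in at most $\Gamma$ cells in total. For a cell $c$ built for level $s$ and having $M_c$ vertices, put
$$H_c=\min\{M_c,D_{s,J}\}^{1/20},\qquad s(c)=\min\{s':M_c\le D_{s'}\}.$$
Then $H_c\ge D_0$, and $s<s(c)\le n$ by (8).

The run follows four rules. Sensors hold no alarms other than those given by these rules.

1. **Local tests.** For $e<A$, the *test* $(j,e)$ fails if the sum of $Z_j^\theta$ over the first $h$ steps of epoch $e$ is below $w_j:=(1-\eta)m_j^\theta h$. In that case, $j$ holds a level-0 alarm at the start of epoch $e+1$.

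2. **Flooding.** Suppose $v$ holds a level-$s$ alarm at the start of phase $p$. If $(v,s,p)$ is not crowded, $v$ emits the run's label $s$, and all sensors relay it during the phase. Every sensor that has the label at the end holds a level-$s$ alarm at the start of phase $p+1$. If $(v,s,p)$ is crowded, $v$ instead marks itself in the assigned cell, if there is one.

3. **Counting.** During epoch $e+1$, each cell $c$ built for epoch $e$ applies Lemma 2 twice. It counts its marked members with $U=H_c^2$. It also counts its members $v$ whose test $(v,1)$ failed, with $U=D_0$. If either answer is high, the cell *fires*, and all its members hold an alarm of level $s(c)$ at the start of epoch $e+2$.

4. **Acceptance.** A sensor accepts $H_\theta$ at the end of the run if it held no alarm at the start of any phase.

Rule 3 needs at most $n\cdot2\sqrt F\cdot2\cdot124\rho\le Fq$ steps per epoch. It therefore fits into the run's private steps.

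### C. Error Probabilities of a Run

Form a directed acyclic graph whose nodes are the tests, states and cells of the run. Its arcs are:

- from the test $(j,e)$ to the state $(j,0,eF+1)$;
- from an uncrowded state $(u,s,p)$ to $(v,s,p+1)$, whenever $d(u,v)\le\rho$;
- from a crowded state to its cell, and from the test $(v,1)$ to every cell containing $v$;
- from a cell $c$ built for epoch $e$ to $(v,s(c),(e+1)F+1)$, for each $v\in c$.

An arc is *sure* unless it is of the second kind with $d(u,v)>\rho/2$. A node is *on* if it is a failed test, a state whose alarm is held, or a cell that fires. If a sure arc leads from an on node to a state, then that state is on.

**Lemma 4.** *A state $(v,s,p)$ has at most $D_{s,p}^{1/20}$ ancestors. A test has at most $D_{s,p}^{1/20}$ descendants among the states of level at most $s$ and phase at most $p$.*

*Proof:* Along a directed path, the levels of states never decrease and their phases increase.

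If one uncrowded state $(u,s,p-1)$ points to $(v,s,p)$, then the sensors of all such states lie in $B_u(2\rho)$. So there are at most $D_{s,p-1}$ of them. In addition, at most one test and at most $\Gamma$ cells point to $(v,s,p)$. Each of these cells has at most $D_s$ members, and hence at most $(F+1)D_s$ predecessors.

In the forward direction, a test or a state leads, directly or through one cell, to at most $\Gamma D_{s,p-1}$ states of phase $p$ and level at most $s$.

By induction on $p$, both counts are at most
$$\Gamma^J\prod_{l=1}^{p-1}D_{s,l}\le\Gamma^JD_{s,p}^{1/39}\le D_{s,p}^{1/20}.\qquad\square$$

This is why the crowding threshold rises with the phase: a cell is always much larger than the reach of any single test feeding its marks.

**Lemma 5.** *Let $t(q)=(A-2n-2)h$. The following hold for every sensor $i$, whatever the other runs transmit.*

*(a) Sensor $i$ accepts $H_\theta$ outside an event that depends only on the run's tests and has $\mathbb P_\theta$-probability at most $\Gamma q^{-1/4}$.*

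*(b) $\mathbb P_{1-\theta}(i\text{ accepts }H_\theta)\le\exp\{-(1-\eta)^2I_i^\theta(t(q))\}$.*

*Proof of (a):* Define *hot* nodes recursively. A test is hot if it fails. A state is hot if it has a hot predecessor. A cell $c$ is hot if more than $M_c/H_c^4$ of its predecessor states are hot, or more than $M_c/D_0^2$ of its predecessor tests are hot. Hotness depends only on the run's tests. By Lemmas 1 and 2, every on node is hot.

Call the tests *sources of level 0*, and call a cell $c$ a *source of level* $s(c)$. We claim that a source of level $s$ is hot with probability at most $1/D_{s,J}$. Every hot state of level $s$ has a hot ancestor that is a source of level $s$. So the claim for level $s$, together with Lemma 4, gives
$$\mathbb P_\theta\big((v,s,p)\text{ is hot}\big)\le D_{s,J}^{-1/2}. \tag{9}$$

We prove the claim by induction on the level. For a test, Chebyshev's inequality bounds the failure probability by $\kappa^3/(\eta^2h)\le q^{-1/2}=1/D_{0,J}$.

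Now let $c$ be a cell built for level $s$, and write $s'=s(c)>s$, $M=M_c$ and $H=H_c$. It has at most $FM$ predecessor states. Let $X$ be the number of these that are hot. By (9),
$$\mathbb E_\theta X\le FMH^{-10}\le M/(2H^4).$$
Each predecessor $(v,s,p)$ has $D_{s,p}^{1/20}\le H$. Let $c_x$ be the number of predecessor states that descend from the test $x$. Lemma 4 gives $c_x\le H$ and $\sum_xc_x\le FMH$. McDiarmid's inequality yields
$$\mathbb P_\theta(X>M/H^4)\le\exp\Big(-\frac{M}{2FH^{10}}\Big)\le\exp\Big(-\frac{\sqrt M}{2F}\Big).$$
For the predecessor tests, Hoeffding's inequality gives the bound $\exp(-M/(2D_0^4))\le\exp(-\sqrt M/2)$. Since $M>D_{s'-1}$, the cell is hot with probability at most
$$2\exp\big(-D_{s'-1}^{1/2}/(2F)\big)\le\exp\big(-40^JD_{s'-1}^{1/3}\big)=1/D_{s',J}.$$
This proves the claim. Summing (9) over the $(n+1)J$ states of sensor $i$ proves (a).

*Proof of (b):* Call a test or a cell *relevant* if a path of sure arcs leads from it to a state of sensor $i$. Relevance does not depend on the data. Let $\nu$ be the number of relevant tests, and let $W$ be the sum of their thresholds $w_j$.

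We first show that
$$W\ge(1-\eta)\,I_i^\theta(t(q)). \tag{10}$$
Take a test $(j,e)$ with $d(i,j)\le(A-2n-1-e)h$. Start at the state $(j,0,eF+1)$ and follow a shortest path to $i$. At an uncrowded state, a sure arc advances $\rho/2=h/F$ hops, or reaches $i$, in one phase. At a crowded state, pass through its cell and return to the same sensor at a higher level. This costs at most $2F$ phases and happens at most $n$ times.

We thus reach $i$ by phase $(A-1)F+1$, and we need cells only from epochs up to $A-2$. So the test is relevant. Therefore
$$W\ge(1-\eta)\,h\sum_{a=1}^{A-2n-2}\ \sum_{j\in B_i(ah)}m_j^\theta,$$
which implies (10).

Next suppose that $i$ accepts, so that all its states are off. For each failed relevant test, follow a sure path to a state of $i$. The first off node on this path is a relevant cell $c$ that did not fire, and the node before it is on.

By Lemma 2, such a cell has fewer than $M_c/D_0$ failed predecessor tests and fewer than $M_c/H_c^2$ marked members. Each marked member accounts for at most $F$ on predecessor states, and each of these has at most $H_c$ ancestors. So the number of failed tests whose paths first turn off at $c$ is at most
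$$M_c/D_0+FM_c/H_c\le2FM_c/D_0 .$$
Every member $v$ of a relevant cell has a relevant test $(v,1)$, and $v$ lies in at most $\Gamma$ cells. The sizes of the relevant cells therefore sum to at most $\Gamma\nu$. It follows that acceptance forces all but $\Gamma\nu/D_0$ of the relevant tests to pass.

Under $H_{1-\theta}$ the tests are independent, and the test $(j,e)$ passes with probability at most $e^{-w_j}$ by Markov's inequality. A union bound over the set of failed tests gives
$$\mathbb P_{1-\theta}(i\text{ accepts }H_\theta)\le2^\nu\exp\big(-W+\Gamma\nu\kappa h/D_0\big).$$
Since $W\ge\nu h/(2\kappa)$, this is at most $e^{-(1-\eta)W}$ for large $q_*$. Now apply (10). □

### D. Completion of the Proof

Let $q_{r+1}=\lceil(1+\eta)q_r\rceil\le(1+2\eta)q_r$. For each $r\ge0$ and each $\theta$, start a run of size $q_r$ after slot $\lceil\eta Jq_r\rceil$. By the choice of $g$, run $r$ ends before run $r+g$ starts. So at most $2g$ runs are active at once, as required. This schedule does not involve the error levels.

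Since $Jq\ell=Ah$, run $r$ ends by time
$$u_r:=\frac{(1+2\eta)(1+\eta)}{1-\eta}\,t(q_r).$$

Call run $r$ for $H_\theta$ *eligible* at sensor $i$ if $t(q_r)\ge(1+\eta)(1-\eta)^{-2}\tau_i^\theta$. Sensor $i$ stops at the end of the first eligible run in which it accepts, and decides for that run's hypothesis. Ties are broken arbitrarily.

Write $L=L_i^\theta$. By Lemma 5(b) and the monotonicity of $I_i^\theta(t)/t$,
$$\mathbb P_{1-\theta}(\delta_i=\theta)\le\sum_{a\ge1}e^{-(1+\eta)^aL}\le e^{-L}\sum_{a\ge1}e^{-a\eta L}\le e^{-L},$$
provided $\eta L\ge\log2$. This proves (1).

Let $r$ be the first eligible run for $H_\theta$. The runs $r,r+g,r+2g,\dots$ use disjoint observations. With $\pi=\Gamma q_0^{-1/4}$, Lemma 5(a) gives
$$\mathbb E_\theta T_i\le u_r\sum_{a\ge0}\big(\pi(1+2\eta)^g\big)^a\le(1+\eta)u_r .$$
If $r\ge1$, then run $r-1$ is not eligible, so $u_r\le(1+O(\eta))\tau_i^\theta$. If $r=0$, then $u_r\le\Gamma\log^{(k)}\Delta$. This proves (5). □

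## VI. Proof of Theorem 2

We build a network in which each relay reports on many groups of sensors of vastly different sizes. A bounded alphabet cannot give each size its own objection symbol. For most sizes, a real objection can then be confused with a chance objection from a smaller group. A node that merges many relays sees many chance objections, so it cannot pass on a single real one.

### A. The Network

The notation of this section is independent of Section V. Put
$$t_*=5\ell+1,\quad\Lambda=2^{bt_*},\quad\gamma=\frac1{5000t_*},\quad c=1+\frac1\gamma,\quad n=\frac\Lambda\gamma,\quad s_0=\frac{4n\ell c^n}\gamma .$$
For $j=1,\dots,n$ in turn, let $\sigma_j=s_1+\dots+s_{j-1}$ and
$$p_j=\frac{\gamma^2e^{-2mt_*\sigma_j}}{n^2\Lambda},\quad q_j=\frac{\gamma p_j}\Lambda,\quad K_j=\Big\lceil\frac{\log\Lambda}{\gamma^2p_j}\Big\rceil,\quad\nu_j=\binom{cK_j-1}{K_j-1}.$$
Let $s_j$ be the least multiple of $s_0\nu_j$ such that
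$$s_j\ge(\nu_j+K_j/\gamma)\,\sigma_j\qquad\text{and}\qquad\gamma mt_*s_j\ge1+\log(1/q_j). \tag{11}$$
Let $S$ be the least multiple of $s_0c^{n+1}\prod_js_jK_j$ with $mS\ge300\ell$. Set
$$L=mS,\qquad\epsilon=e^{-L},\qquad W=S/s_0,\qquad N_j=S/(c^js_j).$$

A *gate* is an edge with a top end and a bottom end. A *leg* is a path of length $\ell$ with its own interior vertices. A *module* has three kinds of parts.

- **Hubs.** For each $j$ there are $N_j$ hubs of *scale* $j$, numbered from 0 and divided into blocks of $cK_j$ consecutive hubs. Each hub of scale $j$ is adjacent to $s_j$ leaves.

- **Relays.** There are $W$ gates $u=0,\dots,W-1$, called relays. For every $j$, a leg joins the bottom of $u$ to the scale-$j$ hub numbered $u\bmod N_j$.

- **Collectors.** For each $j$, cut the relays into *intervals* of $\nu_jN_j$ consecutive numbers; this length divides $W$. Within an interval, each scale-$j$ hub occurs $\nu_j$ times. We can therefore partition the interval into groups, one for each $K_j$-subset of each block, so that the scale-$j$ hubs of a group form that subset. Each group gets a gate, called a collector of *type* $j$. Legs join its bottom to the tops of the group's relays.

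Take $c^n$ modules. For each $j$, divide them into *batches* of $c^j$ modules. Add a vertex, called a *sink* of type $j$, for each batch, each interval, and each set $C$ of $K_j-1$ positions within a block. Join this sink by legs to the tops of all type-$j$ collectors of that batch and interval whose subset includes the positions $C$.

Each of these collectors has exactly one relay whose scale-$j$ hub is outside the positions $C$. Call that relay and that hub *key* for the sink. The construction has the following properties.

1. The key hubs of a sink are distinct. Each relay is key for exactly one sink of each type. All type-$j$ sinks have the same number of key relays, which is at most $S/s_j$.

2. For $j'<j$, the relays below a type-$j$ sink have distinct hubs of scale $j'$. This holds because $\nu_jN_j\le N_{j'}$, by (11).

3. The number of sensors other than the hubs' leaves is at most $4n\ell c^nW=\gamma S$.

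4. Below a type-$j$ sink, the hubs of scale $j$ have $S$ leaves. At most $\gamma S$ of them belong to non-key hubs. The hubs of larger scales have at most $S/(c-1)=\gamma S$ leaves. Those of smaller scales have at most $K_j\sigma_jS/s_j\le\gamma S$ leaves.

The leaves below a sink are at distance $3\ell+3$ from it, and no leaf is closer. By properties 3 and 4, every sink has $\tau_i^1=3\ell+3$.

The graph is connected, because a sink of type $n$ lies above every hub of scale $n$. Each scale adds a bounded number of exponentiations to the parameters, and $n\le2^{O(b\ell)}$. This gives the stated bounds on $\log^*N$ and $\log^*(1/\epsilon)$.

### B. What a Sink Can See

Fix a $b$-bit procedure satisfying (1). Let $\omega$ consist of all its randomization and all observations of non-leaf sensors up to time $t_*$. The *data of a hub* are the observations of its leaves up to time $t_*$.

For a relay $u$, let $M_u$ be the messages sent up through its gate by step $t_*-2\ell-1$. For a collector $h$, let $M_h$ be the messages sent up through its gate by step $t_*-\ell$. Each takes at most $\Lambda$ values.

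Trace the dependence of a sink's view at time $t_*$ backwards in time. This produces walks from the sink of length at most $t_*$, in which the $r$-th edge carries a message sent by step $t_*-r+1$. Hubs lie $3\ell+2$ edges below sinks. So a walk that reaches a hub takes fewer than $\ell$ upward steps, and it never climbs a whole leg. Given $\omega$, it follows that:

- $M_u$ is a function of the data of the $n$ hubs of $u$;
- $M_h$ is a function of the $M_u$ of its relays;
- a sink's view at time $t_*$ is a function of the $M_h$ of its collectors.

### C. Most Scales Are Ambiguous

Fix a relay $u$ and write $M_u=\varphi(\omega,y_1,\dots,y_n)$, where $y_j$ is the data of its scale-$j$ hub. Draw $(\omega,y)$ under $H_1$, and draw an independent $y'$ under $H_0$. Let $\pi_j(a\mid y_j,y_{>j})$ be the probability that $\varphi=a$ when only $y_{<j}$ is redrawn under $H_1$. We suppress $\omega$ in this notation.

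Call scale $j$ *ambiguous* for $u$ if some symbol $a$ satisfies
$$\pi_j(a\mid y_j,y_{>j})\ge p_j\qquad\text{and}\qquad\pi_j(a\mid y_j',y_{>j})\ge p_j. \tag{12}$$

Consider the hybrids $a_j=\varphi(\omega,y'_{\le j},y_{>j})$ for $j=0,\dots,n$. Symbols of probability below $p_j$ have total probability at most $\Lambda p_j$. Also, $y_{<j}$ consists of $t_*\sigma_j$ observations. By (4), each of the events
$$\{\pi_j(a_{j'}\mid y_j,y_{>j})<p_j\}\quad(0\le j'<j),\qquad\{\pi_j(a_j\mid y_j',y_{>j})<p_j\}$$
has probability at most $e^{mt_*\sigma_j}(\Lambda p_j)^{1/2}=\gamma/n$.

If none of these events occurs and $a_j$ repeats an earlier hybrid, then scale $j$ is ambiguous. At most $\Lambda=\gamma n$ hybrids are not repeats. Hence
$$\sum_{j=1}^n\mathbb P(j\text{ is not ambiguous for }u)\le3\gamma n .$$
We can therefore fix a scale $j$ for which this probability, averaged over all relays, is at most $3\gamma$.

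### D. Ambiguous Objections Are Lost

For a sink of type $j$, let $\mathbb Q$ be the law under which its key hubs have $H_0$ data and everything else follows $H_1$. Let $R$ consist of $\omega$, the data of all hubs of scale above $j$, and the data of the non-key scale-$j$ hubs below the sink.

The variable $R$ has the same law under $\mathbb P_1$ and $\mathbb Q$. By properties 1 and 2, the messages $M_h$ of the sink's collectors are independent given $R$, under both laws. So the divergence between the two laws of the sink's view is at most $\sum_u\mathbb E_1\lambda_u$. Here $u$ ranges over the key relays, $h$ is the collector of $u$, and
$$\lambda_u=\log\frac{\mathbb P_1(M_h\mid R)}{\mathbb Q(M_h\mid R)} .$$

Let $\mathcal B_u$ be the event $\{\mathbb Q(M_h\mid R)<q_j\}$, and put $I=mt_*s_j$. Then
$$\lambda_u\le\log(1/q_j)+2I\,\mathbf 1_{\mathcal B_u}+e^{\lambda_u-2I}.$$
By (4), the last term has mean at most 1. With (11), we obtain
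$$\mathbb E_1\lambda_u\le\big(\gamma+2\,\mathbb P_1(\mathcal B_u)\big)I. \tag{13}$$

It remains to bound $\mathbb P_1(\mathcal B_u)$. Let $\psi(a)$ be the probability of $\mathcal B_u$ given $R$ when $M_u$ is set to $a$. The remaining randomness comes from the smaller hubs of the other relays of $h$. So $\psi$ is the same under both laws. By the definition of $\mathcal B_u$,
$$\mathbb E\sum_a\pi_j(a\mid y_j',y_{>j})\,\psi(a)=\mathbb Q(\mathcal B_u)\le\Lambda q_j=\gamma p_j. \tag{14}$$

Now condition, under $\mathbb P_1$, on $\omega$ and the data of all hubs of scale at least $j$. The messages of the $K_j$ relays of $h$ are then independent. Let $\iota_u$ be the mutual information between $M_u$ and $M_h$ under this conditioning. Independence gives $\sum_{u\in h}\iota_u\le\log\Lambda$.

Suppose $a$ satisfies (12). By the first inequality in (12) and Pinsker's inequality, conditioning further on $M_u=a$ changes the law of $M_h$ by at most $\sqrt{\iota_u/p_j}$ in total variation. The conditional probability of $\mathcal B_u$ is therefore at most $\psi(a)+\sqrt{\iota_u/p_j}$. By the second inequality in (12), $\psi(a)$ is at most $1/p_j$ times the sum inside (14). Taking expectations gives
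$$\mathbb P_1(\mathcal B_u)\le\mathbb P(j\text{ is not ambiguous for }u)+\gamma+\mathbb E_1\sqrt{\iota_u/p_j}.$$

Averaged over the relays of one collector, the last term is at most $\sqrt{\log\Lambda/(p_jK_j)}\le\gamma$. So $\mathbb P_1(\mathcal B_u)$, averaged over all relays, is at most $5\gamma$. By (13) and property 1, some sink $i$ of type $j$ has a view satisfying
$$\mathrm{KL}(\mathbb P_1\|\mathbb Q)\le11\gamma\,t_*L. \tag{15}$$

### E. Completion of the Proof

Let $\mathcal A=\{T_i\le t_*,\ \delta_i=1\}$ for this sink. Among the sensors that can influence $\mathcal A$, the laws $\mathbb Q$ and $\mathbb P_0$ differ on at most $4\gamma S$, by properties 3 and 4. From (4) and (1),
$$\mathbb Q(\mathcal A)\le e^{4\gamma t_*L}\,\epsilon^{1/2}\le e^{-L/4}.$$
Then (3) and (15) give $\mathbb P_1(\mathcal A)\le44\gamma t_*+3/L\le0.02$. Hence $\mathbb P_1(T_i\le t_*)\le0.02+\epsilon\le0.03$. For $\ell\ge8$,
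$$\mathbb E_1T_i\ge0.97\,(5\ell+2)\ge\tfrac32(3\ell+3).\qquad\square$$

## VII. Conclusions

To first order, the optimal delay of a sensor is determined by the growth of the balls around it, through (2). One broadcast bit per step attains this delay at all sensors at once, however large the network is. The remaining additive cost grows more slowly than every iterated logarithm, but it is not bounded.

Several questions remain. The exact order of the additive cost is open between the bounds of Theorems 1 and 2. The constant in Theorem 1 is very large, so the theorem identifies the fundamental limit but does not yet give a practical design. The proof needs every sensor to be informative, and its constant is not uniform as the signals become weak. Finally, the cells and stopping rules are computed from a known, fixed graph. It would be useful to determine the cost of an unknown or changing topology.
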